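\documentclass[11pt]{article}

\usepackage[letterpaper, left=1in, right=1in, top=0.95in, bottom=0.95in]{geometry}
\usepackage[numbers,square]{natbib}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amsmath,amsthm}
\usepackage{thm-restate}
\usepackage[colorlinks=true, linkcolor=black, citecolor=blue, urlcolor=black]{hyperref}

\newtheorem{definition}{Definition}
\newcommand{\attn}{\mathrm{attn}}
\newcommand{\R}{\mathbb{R}}

\title{A Short Proof of the Impossibility of Inverse Permutation Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Alur, Hays, Raghavan and Shah proved that a decoder-only, attention-only transformer cannot undo a nontrivial permutation of its input, whatever its depth and weights. This note gives a four-sentence proof of their theorem. One explicit target, twice the identity matrix, defeats every such transformer on every nontrivial permutation: attention never creates a new entry equal to $2$, and the entries equal to $2$ in the input are in the wrong places. A second short argument, independent of the first, gives an error bound that is uniform in the weights, so the impossibility survives in the limit of hard attention.
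\end{abstract}

\section{Introduction}
\label{sec:intro}

The answer a language model gives can change when the examples, facts or options in its prompt are shuffled. A model could avoid this by first putting those items back in a standard order. \citet{alur2025} isolated this step as a problem about expressive power, and showed that the disentangled transformer of \citet{nichani2024} cannot carry it out under a causal mask.

\textbf{Inverse permutation learning.} The model receives a permutation matrix $P$ followed by a shuffled matrix $PY$, and must write $Y$ somewhere in its residual stream. The main theorem of \cite{alur2025} says that for any weights and any $P \neq I$, it fails on some $Y$.

Their proof, the only earlier one we know, follows the flow of information in four steps. (i) A lemma compares two inputs that share a prefix. (ii) A combinatorial argument finds a row that $P$ moves later in the sequence. (iii) A count of positions shows that this row would have to be written before it is read. (iv) The existence of a bad target is inferred from this invariance. The last step involves a choice that is left implicit, since one target must defeat all possible output blocks at once.

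\textbf{Contributions.} In Section~\ref{sec:exact} we obtain the theorem without any of these four steps. We run the model once, on the target $Y = 2I$, and look at where the number $2$ occurs (Figure~\ref{fig:stream}). The only fact needed about attention is that it takes averages with positive weights. The conclusion is also stronger than the original, because the target does not depend on the depth, the weights or the permutation.

\begin{figure}[h]
\[
\left[\begin{array}{ccc|c|c}
0 & 1 & 0 & & \\
0 & 0 & 1 & & \\
1 & 0 & 0 & \text{positions:} & \text{attention outputs:} \\
\cline{1-3}
0 & \mathbf{2} & 0 & \text{entries } 0 \text{ or } 1 & \text{entries} < 2 \\
0 & 0 & \mathbf{2} & & \\
\mathbf{2} & 0 & 0 & &
\end{array}\right]
\]
\caption{The residual stream for a $3$-cycle and the target $2I$, at any depth. The number $2$ occurs only three times, and the three occurrences do not form a diagonal.}
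\label{fig:stream}
\end{figure}

The constructions in \cite{alur2025} send weights to infinity, so it is natural to ask for an impossibility result that covers such limits too. Section~\ref{sec:approx} gives one, with a proof of about the same length. That proof keeps steps (ii) and (iii), which are due to \cite{alur2025}, and replaces steps (i) and (iv) by the fact that averages of numbers in $[0,1]$ lie in $[0,1]$. Either of our two proofs establishes the original theorem by itself.

\textbf{Limitations.} We work in exactly the model of the original theorem. It has no value matrices or feed-forward layers, and our proofs rely on this. The information-flow argument of \cite{alur2025} does not, and it remains the right tool for models with those components.

\textbf{Organization.} Section~\ref{sec:results} defines the model and states the results. Appendix~\ref{app:related} covers further related work. Appendix~\ref{app:proofs} contains the proofs, which use no outside results.

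\section{Statement of Technical Results}
\label{sec:results}

We first recall the task and the model from \cite{alur2025}. Fix $d \geq 2$, and let $I$ be the $d \times d$ identity matrix.

\begin{definition}[Inverse permutation task]
Let $\pi$ be a permutation of $\{1, \dots, d\}$, and let $P$ be the matrix with rows $e_{\pi(1)}, \dots, e_{\pi(d)}$. For a target $Y \in \R^{d \times d}$, put $Y_P = PY$, so that row $t$ of $Y_P$ is row $\pi(t)$ of $Y$. The task is to produce $Y$ from the input $X = [P; Y_P] \in \R^{2d \times d}$, in which $P$ is stacked above $Y_P$.
\end{definition}

\textbf{The transformer model.} A transformer of depth $k$ has real parameter matrices $A^{(1)}, \dots, A^{(k)}$. Its residual stream starts as the input together with one-hot positions, and each layer appends new columns:
\[
h^{(0)} = [X, I_{2d}], \qquad h^{(\ell)} = \big[h^{(\ell-1)},\ \attn(h^{(\ell-1)}; A^{(\ell)})\big].
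\]
Here $\attn$ is causally masked softmax attention. Writing $h_t$ for row $t$ of $h$, its entries are
\begin{equation}
\label{eq:attn}
\attn(h; A)_{tc} = \sum_{s \leq t} w_{ts}\, h_{sc}, \qquad
w_{ts} = \frac{\exp(h_t A h_s^\top)}{\sum_{r \leq t} \exp(h_t A h_r^\top)}.
\end{equation}
The weights $w_{t1}, \dots, w_{tt}$ are positive and sum to one.

By a \emph{block} of the residual stream we mean any $d \times d$ submatrix of $h^{(k)}$. Its rows and columns keep their order but need not be adjacent. This includes the blocks considered in \cite{alur2025}, at every layer, since $h^{(k)}$ contains each earlier $h^{(\ell)}$.

\subsection{The impossibility of exact inversion.}
\label{sec:exact}

The first sentence of the following statement is Theorem 1 of \cite{alur2025}.

\begin{restatable}{theorem}{exactthm}
\label{thm:exact}
For every depth $k$, all parameters $A^{(1)}, \dots, A^{(k)}$ and every permutation matrix $P \neq I$, there is a target $Y$ such that, on input $[P; Y_P]$, no block of the residual stream equals $Y$. One can always take $Y = 2I$.
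\end{restatable}

The idea is that every position gives some weight to the first token, which keeps every attention output strictly below $2$. The proof is in Appendix~\ref{app:exact}.

The same proof works if the mask is removed or if zero scratch tokens are appended. Hence the positive results for those two settings in \cite{alur2025} must be read as statements about limits of growing weights, which is how they are derived there. The role of the mask appears in the next result.

\subsection{The impossibility of approximate inversion.}
\label{sec:approx}

\begin{restatable}{theorem}{approxthm}
\label{thm:approx}
For every permutation matrix $P \neq I$ there is a target $Y$ with the following property. For every depth and all parameters, on input $[P; Y_P]$, each block of the residual stream differs from $Y$ by at least $1$ in some entry.
\end{restatable}

Because the bound is uniform, no sequence of transformers has a block converging to $Y$. The proof, in Appendix~\ref{app:approx}, needs the weights in \eqref{eq:attn} only to be nonnegative, so it also applies directly to hard attention.

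\subsection{Other architectures and inputs.}
\label{sec:variants}

Both proofs apply unchanged to several heads per layer, since each head appends columns of the form \eqref{eq:attn}. It is also asserted in \cite{alur2025}, without a separate proof, that the impossibility holds when $Y_P$ precedes $P$. The target $2I$ confirms this.

\begin{restatable}{proposition}{reversedprop}
\label{prop:reversed}
Theorem~\ref{thm:exact} remains true, with $Y = 2I$, when the input is $[Y_P; P]$.
\end{restatable}

The proof is in Appendix~\ref{app:reversed}. There we also note that Theorem~\ref{thm:approx} is false for this input order.

\appendix

\section{Additional related work}
\label{app:related}

The facts about averaging that we use are old. They are the elementary steps behind the strong and weak maximum principles for Markov chains. For transformers, \citet{richter2020} point out that the output of a head lies in the convex hull of its value vectors, and they derive expressivity limits from this. \citet{wu2024} use positive attention weights, together with a token that all others can reach, to prove rank collapse under masked attention. \citet{barbero2024} analyze causal attention through products of triangular stochastic matrices, and show how the first token can come to dominate. \citet{petrov2025} show that attention with bounded weights and inputs cannot copy from sufficiently long sequences. What this note adds is the choice of targets for which these familiar facts settle the inverse permutation problem immediately.

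\section{Proofs}
\label{app:proofs}

\subsection{Proof of Theorem 1}
\label{app:exact}

\exactthm*

\begin{proof}
For $Y = 2I$ the input is $[P; 2P]$, so all entries of $h^{(0)}$ are at most $2$, and those in its top row are less than $2$. If a matrix $h$ has these two properties, then every entry of $\attn(h; A)$ is less than $2$, because by \eqref{eq:attn} it is an average of entries of $h$ that gives positive weight to one in the top row. By induction, each layer appends only entries less than $2$, so the only $2$'s in $h^{(k)}$ are the $d$ that lie in the block $2P$. A block equal to $2I$ would contain all $d$ of them, so it would occupy the same rows and columns as $2P$, forcing $P = I$.
\end{proof}

\subsection{Proof of Theorem 2}
\label{app:approx}

\approxthm*

\begin{proof}
Let $j$ be the least index with $\pi(j) \neq j$, and let $Y$ be zero except for $Y_{j1} = 2$. None of $\pi(1), \dots, \pi(j)$ equals $j$, so the first $j$ rows of $Y_P$ vanish, and the first $d + j$ rows of $h^{(0)}$ have entries in $[0,1]$. By \eqref{eq:attn}, each layer appends to these rows only averages of their own entries, so the same holds for $h^{(k)}$. Row $j$ of any block $B$ has at least $d - j$ of the $2d$ rows below it, so it is among these first $d + j$ rows. Hence $Y_{j1} - B_{j1} \geq 1$.
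\end{proof}

\textbf{Binary targets.} The original theorem allows real targets, but the experiments in \cite{alur2025} use binary ones. Averaging gives a binary counterexample as well, for the blocks used there, whose columns come from cutting the stream into consecutive segments of length $d$. With $j$ as above, let $Y$ have ones in row $j$ and zeros elsewhere. In each of the first $d + j$ rows of $h^{(0)}$, every segment sums to at most $1$, and \eqref{eq:attn} preserves this. Row $j$ of such a block therefore has an entry that is at most $1/d$, where $Y$ has a $1$.

\subsection{Proof of Proposition 1}
\label{app:reversed}

\reversedprop*

\begin{proof}
On input $[2P; P]$, each column of $h^{(0)}$ has entries at most $2$, with at most one equal to $2$. If $h$ has this property, then every entry of $\attn(h; A)$ below the top row is less than $2$, being an average with positive weights of two or more entries from one column. The top row is simply copied, so the new columns inherit the property. By induction, every $2$ below the top row of $h^{(k)}$ lies in the upper left block $2P$. Since $d \geq 2$, this applies to the lower right entry of any block equal to $2I$. That block then lies within the first $d$ rows and columns, so it is $2P$, and $P = I$.
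\end{proof}

For this input order, a fixed $P$ can be inverted to any accuracy. Using the one-hot positions, choose $A^{(1)}$ so that position $d + j$ gives score $\beta$ to position $\pi^{-1}(j)$ and score $0$ to all others, for each $j \leq d$. For every $Y$, the lower left block of $\attn(h^{(0)}; A^{(1)})$ then tends to $Y$ as $\beta \to \infty$. Thus Theorem~\ref{thm:approx} does not extend to the input $[Y_P; P]$.

\end{document}
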